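\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exam}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Sol}{\mathcal{S}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diag}{diag}

\title{\bf All rates of convergence and escape of a dynamical system for absolute value equations associated with second-order cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bf Abstract:} The dynamical system of Chen, Yu, Han and Ma for the equation $Ax-|x|=b$ over a product of second-order cones is studied under the condition $\|A^{-1}\|\le1$. For every such product, the exponents at which its trajectories can converge or escape to infinity are determined exactly. They form two finite sets, which are described by symmetric mediated sets and depend only on the number $m$ of nonpolyhedral factors. For a single cone of any dimension $n\ge3$ there are nine possibilities: exponential convergence, convergence like $t^{-1}$ or $t^{-1/2}$, and escape like $t^{1/4}$, $t^{1/3}$, $t^{1/2}$, $t^{2/3}$, $t^{3/4}$ or $t$. For $m\ge1$ the slowest convergence is $t^{-1/(2^{m+1}-2)}$ and the slowest escape is $t^{1/2^{m+1}}$.
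\end{quote}

\section{Introduction}\label{sec:intro}

Let $\K^d=\{(x_1,x_2)\in\R\times\R^{d-1}:x_1\ge\|x_2\|\}$ be the \emph{second-order cone} (SOC) of dimension $d$, with $\K^1=\R_+$, and let
$$
\K=\K^{n_1}\times\cdots\times\K^{n_\ell}\subset\R^n,\qquad m=\#\{i:n_i\ge3\}.
$$
Thus $m$ counts the factors that are not polyhedral. Write $x_+$ and $x_-$ for the projections of $x$ and $-x$ onto $\K$. The vector $|x|=x_++x_-$ is the Jordan-algebraic absolute value of $x$, and the absolute value equations associated with SOC (SOCAVEs) are
\begin{equation}\label{eq:ave}
r(x)\doteq Ax-|x|-b=0,
\end{equation}
where $A\in\R^{n\times n}$ and $b\in\R^n$. Equations of this kind go back to Hu, Huang and Zhang \cite{hu}, and they contain the componentwise equations of \cite{mm}. Extending \cite{cyyh}, Chen, Yu, Han and Ma \cite{source} proposed to solve \eqref{eq:ave} by the system
\begin{equation}\label{eq:flow}
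\frac{dx}{dt}=-\gamma G(x),\qquad G(x)\doteq A^\top r(x).
\end{equation}
The constant $\gamma>0$ only rescales time, so we take $\gamma=1$.

The stability analysis in \cite{source} assumes $\|A^{-1}\|\le1$, and so do we. Under the strict inequality, $G$ is strongly monotone and all trajectories converge exponentially. For $\|A^{-1}\|=1$, three examples in \cite{source} show that there may be many solutions, one solution or none. All three use the polyhedral cone $\K^2$, so they cannot show any effect of the curvature of SOC. This suggests the following question: \emph{for a given cone $\K$, at exactly which rates can the trajectories of \eqref{eq:flow} converge, and at exactly which rates can they escape to infinity?}

Several lines of work bear on this question. On the side of convergence, fixed-time variants of the system are known for componentwise equations; see \cite{fixed}, which assumes a strict singular value inequality. H\"older error bounds for conic systems \cite{sturm,lourenco} lead to upper bounds on the rates of projection and splitting methods \cite{blt}. Ochiai, Sekiguchi and Waki \cite{osw} analysed the rate of alternating projections between an affine subspace and one SOC, and gave examples with two cones. For analytic gradient flows, Kurdyka, Mostowski and Parusi\'nski \cite{kmp} showed that the trajectories tending to a critical point have finitely many characteristic exponents. The field $G$, however, is neither smooth nor, in general, a gradient.

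On the side of escape, Pazy \cite{pazy} identified the linear drift of a nonexpansive iteration. When the drift vanishes, it was conjectured in \cite{bdm} that the orbits still have a limit direction, and Ryu \cite{ryu} disproved this for general maps. For symmetric orthogonal $A$, the Euler step of length $1/2$ for \eqref{eq:flow} is the Douglas--Rachford iteration for an SOC program. Liu, Ryu and Yin \cite{lry} used that iteration to detect pathological programs and noted that its divergence can be very slow. Escape rates in conic optimization are also studied in \cite{nguyen}. Our answer is expressed through mediated sets, which are due to Reznick \cite{reznick}. Wang \cite{wang} used them to count the cones in simple SOC representations of geometric means. To our knowledge, none of these works determines the set of rates of a monotone system over a prescribed cone.

We do this for \eqref{eq:flow}. We define two finite sets of rationals $\E_m$ and $\C_m$, and prove the following without any regularity assumption on the solutions.
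\begin{itemize}
\item If \eqref{eq:ave} has no solution, then $x(t)/t^\alpha$ has a nonzero limit for some $\alpha\in\E_m$.
\item If \eqref{eq:ave} has a solution, then each trajectory converges either exponentially or with error of exact order $t^{-\beta}$ for some $\beta\in\C_m$.
\item Every element of $\E_m$ and of $\C_m$ occurs on every cone $\K$ with $m$ nonpolyhedral factors.
\end{itemize}

Section~\ref{sec:pre} contains the tools and the definition of the two sets. The three statements are proved in Section~\ref{sec:main}. Section~\ref{sec:ex} works out the cases $m\le2$, and Section~\ref{sec:end} concludes.

\textbf{Notation.} The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $P_\Omega$ is the projection onto a closed convex set $\Omega$. The solution set of \eqref{eq:ave} is $\Sol$. We write $f\asymp g$ if $f/g$ eventually lies between two positive constants. Set-valued operators are identified with their graphs.

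\section{Preliminaries}\label{sec:pre}

We begin with the geometry of the absolute value. By Moreau's theorem, $x=x_+-x_-$ is the only way to write $x$ as a difference of two orthogonal elements of $\K$. Denote the $i$th block of $x$ by $x^i$ and put
$$
B_i(x,y)=2\langle x^i_+,y^i_-\rangle+2\langle x^i_-,y^i_+\rangle,\qquad
B(x,y)=\sum_iB_i(x,y)=\langle|x|,|y|\rangle-\langle x,y\rangle .
$$
Both inner products in $B_i$ are nonnegative. Since $\|A^{-1}\|\le1$, the matrix $M=(A^\top A-I)^{1/2}$ is well defined. The next identity refines \cite[Theorem~3.4]{source}.

\begin{lem}\label{lem:id}
For all $x,y\in\R^n$,
\begin{equation}\label{eq:id}
2\langle x-y,G(x)-G(y)\rangle=\|r(x)-r(y)\|^2+\|M(x-y)\|^2+2\sum_iB_i(x,y).
\end{equation}
\end{lem}
\begin{proof}
With $d=x-y$ and $e=|x|-|y|$, the left side equals
$2\langle Ad,Ad-e\rangle=\|Ad-e\|^2+\|Ad\|^2-\|e\|^2$.
Now use $\|Ad\|^2=\|Md\|^2+\|d\|^2$ and $\|d\|^2-\|e\|^2=2B(x,y)$.
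\end{proof}

Thus $G$ is Lipschitz and monotone, and $\Sol=G^{-1}(0)$ is closed and convex. The distance between two trajectories never increases, and the resolvents $J_\lambda=(I+\lambda G)^{-1}$ are nonexpansive maps on $\R^n$.

\begin{lem}\label{lem:fejer}
If $\Sol\ne\emptyset$, every trajectory converges to some $x^*\in\Sol$, and $\|x(t)-x^*\|\le2\dist(x(t),\Sol)$.
\end{lem}
\begin{proof}
For $y\in\Sol$, \eqref{eq:id} gives $\frac{d}{dt}\|x-y\|^2\le-\|r(x)\|^2$. So the trajectory is bounded and has a cluster point $x^*\in\Sol$. Taking $y=x^*$ shows that it converges. Finally, $\|x^*-y\|\le\|x(t)-y\|$ for every $y\in\Sol$, and the triangle inequality gives the bound.
\end{proof}

We need two groups of standard facts. The first is in \cite[Chapter~II, Theorems~3.1 and~3.16]{brezis}.

\begin{lem}\label{lem:brezis}
Let $H\subset\R^n\times\R^n$ be monotone, with $I+H$ onto. Then $H$ is maximal monotone, its graph is closed, and $H^{-1}(0)$ is closed and convex. It generates a continuous semigroup $\varphi_t$ of nonexpansive maps on $\overline{\dom H}$, whose rest points are the zeros of $H$. Moreover:
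\begin{itemize}
\item[(a)] For $\zeta\in\dom H$, the orbit $\phi(t)=\varphi_t\zeta$ is Lipschitz and stays in $\dom H$. It satisfies $(\phi,-\phi')\in H$ almost everywhere, and $\dist(0,H(\phi(t)))$ is nonincreasing.
\item[(b)] Let $H_\rho$ be Lipschitz monotone maps on $\R^n$ such that $(I+\lambda H_\rho)^{-1}\to(I+\lambda H)^{-1}$ pointwise as $\rho\downarrow0$, for each $\lambda>0$. Then their semigroups converge to $\varphi$ uniformly on compact subsets of $[0,\infty)\times\overline{\dom H}$.
\end{itemize}
\end{lem}

The second concerns semialgebraic maps \cite{bcr}. The map $G$ is semialgebraic, and by the Tarski--Seidenberg theorem so is every map defined from it by a first-order formula.

\begin{lem}\label{lem:puiseux}
For large $\lambda$, a semialgebraic map $f:(\lambda_0,\infty)\to\R^d$ either vanishes or has a convergent expansion $\sum_{j\ge0}f_j\lambda^{p-j/q}$ with $f_0\ne0$, $p\in\mathbb Q$ and $q\in\mathbb N$. The expansion can be differentiated term by term.
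\end{lem}

In particular, bounded semialgebraic curves have limits. We now define the exponents.

\begin{defn}
A finite set $\Sigma\subset[-1,1]$ is a \emph{symmetric mediated set} if $\Sigma=-\Sigma$, $\{0,1\}\subset\Sigma$, and every point of $\Sigma^\circ\doteq\Sigma\cap(0,1)$ is the midpoint of two distinct points of $\Sigma$. Its \emph{order} is $\#\Sigma^\circ$. Put $\E_0=\{1\}$ and $\C_0=\emptyset$. For $m\ge1$, with $\Sigma$ ranging over the symmetric mediated sets of order at most $m$, put
\begin{align*}
\E_m&=\{\alpha\in(0,1]:\ 2\alpha-1\in\Sigma\text{ for some }\Sigma\},\\
\C_m&=\{\beta>0:\ 1/(1+2\beta)\text{ is the largest point of }\Sigma^\circ\text{ for some }\Sigma\}.
\end{align*}
\end{defn}

Both sets are finite by the next lemma. Its determinant argument is a signed version of the one in \cite[Theorem~11]{wang}.

\begin{lem}\label{lem:arith}
If $\Sigma$ has order $k\ge1$, its points are rationals with a common denominator at most $3^k$, and $1/3\le\max\Sigma^\circ\le1-2^{-k}$.
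\end{lem}
\begin{proof}
For $\sigma\in\Sigma^\circ$ choose $\sigma^-<\sigma^+$ in $\Sigma$ with $2\sigma=\sigma^++\sigma^-$. These equations form a linear system for the points of $\Sigma^\circ$, with integer right side and matrix $(I-R^+)+(I-R^-)$. Here row $\sigma$ of $R^\pm$ has the single nonzero entry $\operatorname{sign}\sigma^\pm$ in column $|\sigma^\pm|$ if $|\sigma^\pm|\in\Sigma^\circ$, and is zero otherwise.

By multilinearity, the determinant is $\sum_{U\subset\Sigma^\circ}\det(I-R_U)$, where $R_U$ takes its rows in $U$ from $R^-$ and its other rows from $R^+$. The digraph of $R_U$ has out-degree at most one, so its cycles are disjoint. Hence $\det(I-R_U)$ is a product with one factor $0$ or $2$ for each cycle. Every cycle meets $U$, because $\sigma^+>\sigma$. So $0\le\det(I-R_U)\le2^{\#U}$, and the value is $1$ for $U=\emptyset$. The full determinant therefore lies in $[1,3^k]$, and Cramer's rule gives the first claim.

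Let $0=\sigma_0<\sigma_1<\dots<\sigma_k$ list $\Sigma\cap[0,1)$. From $2\sigma_j\le1+\sigma_{j-1}$ we get $1-\sigma_k\ge2^{-k}$. Also $\sigma_k^+=1$, so $2\sigma_k-1\in\Sigma\setminus\{-1\}$, and hence $2\sigma_k-1\ge-\sigma_k$.
\end{proof}

\section{The rates of the dynamical system}\label{sec:main}

Trajectories need not be semialgebraic, so we first study semialgebraic curves that imitate them.

\begin{defn}
Let $\alpha<1$ be a nonzero rational. A \emph{guide} with exponent $\alpha$ is a semialgebraic curve $y(\lambda)$ such that, for some $\bar x,v,g\in\R^n$ and as $\lambda\to\infty$,
\begin{equation}\label{eq:guide}
y(\lambda)=\bar x+\lambda^\alpha v+o(\lambda^\alpha),\qquad
G(y(\lambda))=\lambda^{\alpha-1}g+o(\lambda^{\alpha-1}),\qquad
\alpha\langle v,g\rangle<0.
\end{equation}
\end{defn}

The restriction on the exponents comes from applying \eqref{eq:id} to two points of a guide. In the limit, each nonpolyhedral factor contributes a multiple of one function
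$$
\Phi_{\sigma,k}(s)=\cosh(\sigma+k)s+\cosh(\sigma-k)s-2\cosh\sigma s=4\cosh(\sigma s)\sinh^2(ks/2).
$$

\begin{thm}\label{thm:guide}
Suppose that a guide with exponent $\alpha$ exists. If $\alpha>0$, then $\alpha\in\E_m$. If $\alpha<0$, then $-\alpha\in\C_m$.
\end{thm}
\begin{proof}
Put $\mu=|2\alpha-1|$, $\overline\mu=\max\{1,\mu\}$ and $\underline\mu=\min\{1,\mu\}$. Fix $s\in\R$, apply \eqref{eq:id} to $y(Te^s)$ and $y(Te^{-s})$, divide by $T^{2\alpha-1}$, and let $T\to\infty$. The left side tends to
\begin{equation}\label{eq:left}
8\langle v,g\rangle\sinh(\alpha s)\sinh((\alpha-1)s)=4|\langle v,g\rangle|\,(\cosh\overline\mu s-\cosh\underline\mu s).
\end{equation}
All terms on the right of \eqref{eq:id} are nonnegative, so each is $O(T^{2\alpha-1})$. We compute their normalized limits.

Let $f(\lambda)=(r(y(\lambda)),My(\lambda))$. If $f$ is not eventually constant, let $f_0\lambda^p$ be its leading nonconstant term. The two squares in \eqref{eq:id} then add up to $T^{2p}(4\|f_0\|^2\sinh^2ps+o(1))$, which forces $2p\le2\alpha-1$. In all cases their normalized limit is a nonnegative multiple of $\cosh\mu s-1$.

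For large $\lambda$, the block $y^i(\lambda)$ stays in $\K^{n_i}$, stays in $-\K^{n_i}$, or stays outside both. In the first two cases $B_i=0$. In the third,
$$
y^i_+=a(1,\omega),\qquad y^i_-=c(1,-\omega),
$$
with semialgebraic $a,c>0$ and a semialgebraic unit vector $\omega$. Marking values at $Te^{-s}$ by a tilde, we have
$$
B_i=(a\tilde c+\tilde ac)\,\|\omega-\tilde\omega\|^2 .
$$
This vanishes if $\omega$ is eventually constant, which is always the case for $n_i=2$. Otherwise let $p$ and $q$ be the leading exponents of $a$ and $c$, and let $-h<0$ be that of $\omega-\omega(\infty)$. Then, for some constant $C>0$,
$$
B_i=T^{p+q-2h}\bigl(C\,\Phi_{\sigma_i,k_i}(s)+o(1)\bigr),\qquad \sigma_i=|p-q|,\quad k_i=2h .
$$
Hence $p+q-2h\le2\alpha-1$. Let $\mathcal I$ be the set of blocks where equality holds, so $\#\mathcal I\le m$. The last $n_i-1$ coordinates of $y^i$ form the vector $(a+c)\omega$, and therefore
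$$
(a+c)(\tilde a+\tilde c)\|\omega-\tilde\omega\|^2\le\|y-\tilde y\|^2=O(T^{2\alpha}).
$$
Thus $\max\{p,q\}-h\le\alpha$. For $i\in\mathcal I$ this says
\begin{equation}\label{eq:top}
\sigma_i\le1 .
\end{equation}

Equate \eqref{eq:left} with the sum of the limits, divide by $4|\langle v,g\rangle|$, and move the negative terms across. For constants $c_0\ge0$ and $c_i>0$ we obtain
\begin{multline}\label{eq:balance}
\cosh\overline\mu s+c_0+2\sum_{i\in\mathcal I}c_i\cosh\sigma_is\\
=\cosh\underline\mu s+c_0\cosh\mu s+\sum_{i\in\mathcal I}c_i\bigl[\cosh(\sigma_i+k_i)s+\cosh(\sigma_i-k_i)s\bigr].
\end{multline}
The functions $\cosh\nu s$, $\nu\ge0$, are linearly independent, and no coefficient in \eqref{eq:balance} is negative. So $\underline\mu$, $\sigma_i+k_i$ and $|\sigma_i-k_i|$ all belong to $F=\{0,\overline\mu\}\cup\{\sigma_i:i\in\mathcal I\}$. For the largest $\sigma_i$ this forces $\sigma_i+k_i=\overline\mu$. Consequently $\Sigma=(F\cup-F)/\overline\mu$ is a symmetric mediated set of order at most $m$, and it contains $\underline\mu/\overline\mu$.

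If $\alpha>0$, then $\underline\mu/\overline\mu=|2\alpha-1|$. The frequency $\overline\mu=1$ must also occur on the right of \eqref{eq:balance}, so $m\ge1$ and $\alpha\in\E_m$. If $\alpha<0$, then $\underline\mu=1$, and $\underline\mu/\overline\mu=1/(1-2\alpha)$ is the largest point of $\Sigma^\circ$ by \eqref{eq:top}.
\end{proof}

When there is no solution, the regularized path $J_\lambda(0)$ controls all trajectories. The idea of passing from the Puiseux expansion of such a path to the orbits comes from stochastic games \cite{bk}.

\begin{thm}\label{thm:escape}
\begin{itemize}
\item[(a)] If $\Sol=\emptyset$, there are $\alpha\in\E_m$ and $w\ne0$ such that $x(t)/t^\alpha\to w$ for every trajectory of \eqref{eq:flow}.
\item[(b)] If a guide with exponent $\alpha'>0$ exists, then $\Sol=\emptyset$ and $\alpha=\alpha'$.
\end{itemize}
\end{thm}
\begin{proof}
(a) Let $z(\lambda)=J_\lambda(0)$, so that $G(z)=-z/\lambda$. A cluster point of $z(\lambda)$ as $\lambda\to\infty$ would lie in $\Sol$. Hence the leading exponent $\alpha$ of $z$ is positive. From $\langle z,G(z)-G(0)\rangle\ge0$ we get $\|z\|\le\lambda\|G(0)\|$, so $\alpha\le1$. If $\alpha<1$, then $z$ is a guide. In either case $\alpha\in\E_m$.

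Put $y(t)=z(t/\alpha)=t^\alpha w+o(t^\alpha)$, where $w\ne0$. By Lemma~\ref{lem:puiseux},
$$
e(t)\doteq y'(t)+G(y(t))=y'(t)-\alpha y(t)/t=o(t^{\alpha-1}).
$$
Monotonicity gives $\frac12\frac{d}{dt}\|x-y\|^2\le\|x-y\|\,\|e\|$. Integration yields $x(t)-y(t)=o(t^\alpha)$.

(b) Let $y$ now be the given guide. A solution $x^*$ would give
$0\le\lambda^{1-2\alpha'}\langle y-x^*,G(y)\rangle\to\langle v,g\rangle<0$,
so there is none. With $\zeta=\lambda^{-\alpha'}z(\lambda)$,
$$
0\le\lambda^{1-2\alpha'}\langle y-z,G(y)-G(z)\rangle=\langle v-\zeta+o(1),\,g+\zeta+o(1)\rangle .
$$
The right side tends to $\langle v,g\rangle<0$ if $\alpha<\alpha'$, and to $-\infty$ if $\alpha>\alpha'$.
\end{proof}

We turn to the solvable case, where different trajectories may have different rates. Fix $x^*\in\Sol$. From here to the end of the proof of Theorem~\ref{thm:conv}, we translate coordinates so that $x^*=0$.

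For rational $p\ge1$ and $\rho>0$, let $G_{p,\rho}(\zeta)=\rho^{-p}G(\rho\zeta)$. This map generates \eqref{eq:flow} with lengths measured in units of $\rho$ and time in units of $\rho^{1-p}$. Let $H_p$ be the set of all finite limits
$$
(\zeta,g)=\lim_{\rho\downarrow0}\bigl(\zeta(\rho),G_{p,\rho}(\zeta(\rho))\bigr)
$$
along semialgebraic curves $\zeta(\rho)$. Then $H_p$ is monotone and contains $(0,0)$. For $v\in\R^n$ and $\lambda>0$, the curve $(I+\lambda G_{p,\rho})^{-1}v$ is bounded and semialgebraic, so it has a limit $\zeta$, and $(\zeta,(v-\zeta)/\lambda)\in H_p$. Thus all of Lemma~\ref{lem:brezis} applies to $H_p$ and the maps $G_{p,\rho}$.

Replacing $\zeta(\rho)$ by $a\zeta(a\rho)$ shows that $(a\zeta,a^pg)\in H_p$ whenever $(\zeta,g)\in H_p$ and $a>0$. In particular, $H_p^{-1}(0)$ is a closed convex cone. We also have $\dom H_1=\R^n$, because $G$ is Lipschitz, and $\dom H_p\subset H_q^{-1}(0)$ for $1\le q<p$.

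\begin{lem}\label{lem:norot}
\begin{itemize}
\item[(a)] If $(\zeta,g)\in H_p$ and $\langle\zeta,g\rangle=0$, then $\langle g,\zeta'\rangle\le0$ for all $\zeta'\in\dom H_p$.
\item[(b)] The semigroup of $H_p$ satisfies $\dist(\varphi_t\zeta,H_p^{-1}(0))\to0$ as $t\to\infty$, uniformly for $\zeta$ in bounded subsets of $\overline{\dom H_p}$.
\end{itemize}
\end{lem}
\begin{proof}
(a) For $p=1$, \eqref{eq:id} gives $\|g\|^2\le2\|A\|^2\langle\zeta,g\rangle=0$. For $p>1$ and $(\zeta',g')\in H_p$, let $a\downarrow0$ in
$$
0\le\langle\zeta-a\zeta',g-a^pg'\rangle=-a\langle g,\zeta'\rangle+o(a).
$$

(b) Let $\zeta\in\dom H_p$. Its orbit has nonincreasing norm, so it has a cluster point $\zeta_0$. This point lies in $\dom H_p$ by Lemma~\ref{lem:brezis}(a) and closedness of the graph. The orbit $\phi$ of $\zeta_0$ has constant norm, so $\langle\phi,\phi'\rangle=0$ almost everywhere. By (a), $\langle\phi',\zeta_0\rangle\ge0$ almost everywhere. Hence $\langle\phi(t),\zeta_0\rangle\ge\|\zeta_0\|^2$, which forces $\phi\equiv\zeta_0$. So $\zeta_0$ is a zero of $H_p$ and $\varphi_t\zeta\to\zeta_0$. Uniformity follows by taking a finite net in $\dom H_p$ and using nonexpansiveness.
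\end{proof}

Let $1=p_0<p_1<\dots<p_L$ list the set $\{1\}\cup\{1+1/\beta:\beta\in\C_m\}$, and put $Z_i=H_{p_i}^{-1}(0)$. These cones decrease with $i$. Set $p_{L+1}=\infty$, and let $\dom H_\infty$ denote the set of limits of semialgebraic curves $\zeta(\rho)$ with $\rho\zeta(\rho)\in\Sol$. It is contained in every $\dom H_p$. The next lemma says that nothing happens on time scales between $\rho^{1-p_i}$ and $\rho^{1-p_{i+1}}$.

\begin{lem}\label{lem:gap}
$Z_i\subset\overline{\dom H_{p_{i+1}}}$ for $0\le i\le L$.
\end{lem}
\begin{proof}
Suppose that $v\in Z_i$ has distance $d>0$ from $\dom H_{p_{i+1}}$, and fix $\kappa\in(0,d)$. The curve $P_\Sol(\rho v)/\rho$ tends to a point of $\dom H_\infty$, so $\dist(\rho v,\Sol)>\kappa\rho$ for small $\rho$. The path $\lambda\mapsto J_\lambda(\rho v)$ is continuous and bounded. It starts at $\rho v$, and its cluster points as $\lambda\to\infty$ lie in $\Sol$. Hence there is a least $\lambda(\rho)>0$ with
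$$
\|\rho v-J_{\lambda(\rho)}(\rho v)\|=\kappa\rho .
$$
This function is semialgebraic, so $\lambda(\rho)\sim c\rho^{1-q}$ with $c>0$ and $q\in\mathbb Q$. Moreover,
$$
\rho^{-1}J_{\lambda(\rho)}(\rho v)\to\zeta,\qquad
\rho^{-q}G\bigl(J_{\lambda(\rho)}(\rho v)\bigr)\to g=(v-\zeta)/c,\qquad\|v-\zeta\|=\kappa .
$$
Since $G$ is Lipschitz and $g\ne0$, we have $q\ge1$, and $(\zeta,g)\in H_q$.

If $q\le p_i$, then $(v,0)\in H_q$, and $\langle\zeta-v,g\rangle<0$ contradicts monotonicity. If $q\ge p_{i+1}$, then $\zeta\in\dom H_{p_{i+1}}$, which contradicts $\kappa<d$. So $p_i<q<p_{i+1}$, and $\beta=1/(q-1)$ is not in $\C_m$.

By monotonicity, $\langle\zeta,g\rangle\ge0$. If this number were positive, the curve $J_{\lambda(\rho)}(\rho v)$, reparametrized by $\rho^{-1/\beta}$, would be a guide with exponent $-\beta$. Theorem~\ref{thm:guide} excludes this. Hence $\langle\zeta,g\rangle=0$, and Lemma~\ref{lem:norot}(a) gives $\langle v-\zeta,\zeta'-\zeta\rangle\le0$ for all $\zeta'\in\dom H_q$. It follows that
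$$
\kappa=\dist(v,\dom H_q).
$$
The right side takes only countably many values, whereas $\kappa\in(0,d)$ was arbitrary. This is a contradiction.
\end{proof}

For $x\ne0$ put $\delta_i(x)=\dist(x,Z_i)/\|x\|$.

\begin{lem}\label{lem:capture}
Let $0\le i\le L$.
\begin{itemize}
\item[(a)] For each $\varepsilon>0$ there are $K\ge1$ and $\rho_\varepsilon\in(0,1]$ with the following property. If $0<\rho=\|x(0)\|\le\rho_\varepsilon$ and $T=K\rho^{1-p_i}$, then
$$
\dist(x(T),Z_i)\le\varepsilon\rho,\qquad
\|x(t)-P_{Z_i}x(0)\|\le\bigl(\delta_i(x(0))+\varepsilon\bigr)\rho\quad(0\le t\le T).
$$
\item[(b)] If $x(t)\to0$, $0<\|x(0)\|\le\rho_{1/8}$ and $\delta_i(x(0))\le1/4$, then $\delta_i(x(t))\le3/4$ for all $t\ge0$, and $\delta_i(x(t))\to0$.
\end{itemize}
\end{lem}
\begin{proof}
(a) We use induction on $i$. Let $\varphi$ be the semigroup of $H_{p_i}$ and let $\Omega$ be the intersection of $\overline{\dom H_{p_i}}$ with the closed unit ball. By Lemma~\ref{lem:norot}(b), choose $K\ge1$ with $\dist(\varphi_K\zeta,Z_i)\le\varepsilon/3$ for all $\zeta\in\Omega$.

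There are a time $T'=o(\rho^{1-p_i})$ and a point $\zeta\in\Omega$ with $\|x(T')-\rho\zeta\|\le\varepsilon\rho/3$. For $i=0$, take $T'=0$. For $i\ge1$, use the induction hypothesis with $\varepsilon/3$, take $\rho\zeta=P_{Z_{i-1}}x(T')$, and apply Lemma~\ref{lem:gap}. By nonexpansiveness and Lemma~\ref{lem:brezis}(b),
$$
\|x(T)-\rho\varphi_K\zeta\|\le\varepsilon\rho/3+o(\rho),
$$
uniformly in the initial point. This proves the first bound. The points of $Z_i$ are rest points of $\varphi$, so the trajectory starting at $P_{Z_i}x(0)$ moves by $o(\rho)$ during $[0,T]$, again uniformly. Comparison with it proves the second bound.

(b) Apply (a) with $\varepsilon\le1/8$ and $\delta_i(x(0))\le1/4$. As $Z_i$ is a closed convex cone, $\|P_{Z_i}x(0)\|\ge\rho\sqrt{15}/4\ge7\rho/8$. So $\|x(t)\|\ge\rho/2$ on $[0,T]$, and
$$
\delta_i(x(t))\le2\delta_i(x(0))+2\varepsilon\le3/4\quad(0\le t\le T),\qquad\delta_i(x(T))\le2\varepsilon\le1/4 .
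$$
The step can be repeated from $x(T)$, and each step lasts at least one unit of time. With $\varepsilon=1/8$, this proves the first claim and gives arbitrarily large times at which $\delta_i\le1/4$. For any smaller $\varepsilon$, restart at such a time with $\|x\|\le\rho_\varepsilon$. This gives $\limsup\delta_i(x(t))\le6\varepsilon$.
\end{proof}

\begin{thm}\label{thm:conv}
Let $\Sol\ne\emptyset$, and let $x(t)$ be a trajectory of \eqref{eq:flow} with limit $x^*$. Then either $\|x(t)-x^*\|=O(e^{-ct})$ for some $c>0$, or
$$
\|x(t)-x^*\|\asymp t^{-\beta}\quad\text{for some }\beta\in\C_m .
$$
\end{thm}
\begin{proof}
We may assume that $x^*=0$ and that the trajectory is not constant, so $x(t)\ne0$ for all $t$. Suppose that $\delta_L(x(t))\to0$. By Lemma~\ref{lem:gap}, any cluster point $v$ of $x(t)/\|x(t)\|$ then satisfies $\dist(\rho v,\Sol)=o(\rho)$, contrary to Lemma~\ref{lem:fejer}. So there is a least $i$ with $\delta_i(x(t))\not\to0$. Write $p=p_i$ and $\rho=\|x(t)\|$.

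By Lemma~\ref{lem:capture}(b), $\delta_i(x(t))>1/4$ for large $t$. Part (a) of that lemma, with $\varepsilon=1/8$, then gives
\begin{equation}\label{eq:upper}
\|x(t+K\rho^{1-p})\|\le\rho/2 .
\end{equation}
If $i=0$, this is exponential convergence.

If $i\ge1$, then $\delta_{i-1}(x(t))\to0$ and $Z_{i-1}\subset\overline{\dom H_p}$. By compactness, there is $c>0$ such that the semigroup of $H_p$ satisfies $\|\varphi_c\zeta\|\ge3/4$ for all unit vectors $\zeta\in Z_{i-1}$. Lemma~\ref{lem:brezis}(b) and nonexpansiveness give, for large $t$,
\begin{equation}\label{eq:lower}
\|x(t+c\rho^{1-p})\|>\rho/2 .
\end{equation}
Let $t_j$ be the first time at which $\|x\|=2^{-j}$. By \eqref{eq:upper} and \eqref{eq:lower}, $t_{j+1}-t_j\asymp2^{j(p-1)}$, and so $t_j\asymp2^{j(p-1)}$. Since $\|x(t)\|$ is nonincreasing, $\|x(t)\|\asymp t^{-\beta}$ with $\beta=1/(p_i-1)\in\C_m$.
\end{proof}

It remains to show that no exponent can be removed from the two lists. We return to the original coordinates.

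\begin{thm}\label{thm:real}
Let $\K$ be any product of SOCs with $m$ nonpolyhedral factors.
\begin{itemize}
\item[(a)] For every $\alpha\in\E_m$ there are $A$ and $b$ with $\|A^{-1}\|=1$ such that \eqref{eq:ave} has no solution and all trajectories escape with exponent $\alpha$.
\item[(b)] For every $\beta\in\C_m$ there are $A$ and $b$ with $\|A^{-1}\|=1$ such that \eqref{eq:ave} has a unique solution $x^*$ and some trajectory satisfies $\|x(t)-x^*\|\asymp t^{-\beta}$.
\end{itemize}
\end{thm}
\begin{proof}
For $\alpha=1$, take $A=I$ and $0\ne b\in\K$. Then $x(t)=tb$ is a trajectory, and $\Sol=\emptyset$ by Lemma~\ref{lem:fejer}. In the other cases $m\ge1$. Choose $\Sigma$ as in the definition of $\E_m$ or $\C_m$, and set
$$
\begin{array}{llll}
u=|1-2\alpha|,&\nu_0=1-2\alpha,&\nu_1=1&\text{in case (a)},\\[2pt]
u=1/(1+2\beta),&\nu_0=1,&\nu_1=u&\text{in case (b)}.
\end{array}
$$
In case (b) put $\alpha=-\beta$. Then $\alpha=(\nu_1-\nu_0)/(2\nu_1)$ in both cases.

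\emph{Step 1: weights.} Suppose that $u>0$. For $\sigma\in\Sigma^\circ$ choose $k_\sigma>0$ with $\sigma\pm k_\sigma\in\Sigma$. Start a Markov chain at $u$ that moves from $\sigma$ to $\sigma+k_\sigma$ or $|\sigma-k_\sigma|$ with equal probabilities, and stops at $0$ or $1$. Repeated upward moves lead to $1$ from every point of $\Sigma^\circ$. So the chain stops in finite expected time, and it stops at $1$ with some probability $\pi_1>0$. Let $N_\sigma$ be the expected number of visits to $\sigma$, and let $U=\{\sigma\in\Sigma^\circ:N_\sigma>0\}$. Summing the expected increments of $\sigma\mapsto\cosh\sigma s$ gives
\begin{equation}\label{eq:weights}
\sum_{\sigma\in U}N_\sigma\Phi_{\sigma,k_\sigma}(s)=2\,(\pi_1\cosh s+1-\pi_1-\cosh us).
\end{equation}
For $u=0$, the same identity holds with $U=\{0\}$ and $k_0=N_0=\pi_1=1$. Choose $\varepsilon>0$ such that $c_\sigma=\varepsilon N_\sigma\ne1$ for all $\sigma\in U$.

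\emph{Step 2: a curve.} Assign to each $\sigma\in U$ its own nonpolyhedral factor. In the first three coordinates of that factor use the orthonormal basis
\begin{equation}\label{eq:basis}
e_+=(1,1,0)/\sqrt2,\qquad e_0=(0,0,1),\qquad e_-=(1,-1,0)/\sqrt2 .
\end{equation}
A vector $a_+e_++a_0e_0+a_-e_-$ lies in the cone if and only if $a_\pm\ge0$ and $2a_+a_-\ge a_0^2$. Give $e_+,e_0,e_-$ the \emph{labels} $\sigma+k_\sigma,\ \sigma,\ \sigma-k_\sigma$. For $\theta>0$ put
\begin{align*}
X_\sigma(\theta)&=\theta^{\sigma+k_\sigma}e_++\sqrt2\,\theta^{\sigma}e_0+\theta^{\sigma-k_\sigma}e_-,\\
Y_\sigma(\theta)&=c_\sigma\bigl(\theta^{-\sigma-k_\sigma}e_+-\sqrt2\,\theta^{-\sigma}e_0+\theta^{-\sigma+k_\sigma}e_-\bigr).
\end{align*}
Let $X(\theta),Y(\theta)\in\R^n$ have these blocks, with all other coordinates zero. They are orthogonal elements of $\K$. Hence
$$
\xi(\theta)\doteq X-Y=\sum_{\nu\in\Sigma}\theta^\nu\xi_\nu,\qquad
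|\xi(\theta)|=X+Y=\sum_{\nu\in\Sigma}\theta^\nu\eta_\nu .
$$
The coefficients $\xi_\nu$ and $\eta_\nu$ lie in the span $W_{|\nu|}$ of the basis vectors with label $\pm\nu$. These spans are mutually orthogonal. With $e^s=\theta/\theta'$, \eqref{eq:weights} gives
$$
B(\xi(\theta),\xi(\theta'))=4\sum_{\sigma\in U}c_\sigma\Phi_{\sigma,k_\sigma}(s)=8\varepsilon\,(\pi_1\cosh s+1-\pi_1-\cosh us).
$$
The coefficient of $\theta^\nu(\theta')^{\nu'}$ on the left is $\Gamma_{\nu,\nu'}=\langle\eta_\nu,\eta_{\nu'}\rangle-\langle\xi_\nu,\xi_{\nu'}\rangle$. So the symmetric matrix $\Gamma$ vanishes unless $\nu'=-\nu$ and $|\nu|\in\{0,u,1\}$. Furthermore,
\begin{equation}\label{eq:gamma}
\Gamma_{1,-1}>0,\qquad\text{and if $u>0$,}\quad\Gamma_{u,-u}<0\le\Gamma_{0,0}.
\end{equation}

\emph{Step 3: the data.} Let $\Lambda=\{\nu\in\Sigma:\nu>-\nu_1,\ \nu\ne\nu_0\}$. This set omits $-1$ and one of $\pm u$. In particular it omits $0$ when $u=0$. Therefore, with $t_0=0$ if $0\notin\Lambda$,
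\begin{equation}\label{eq:gram}
\Bigl\|\sum_{\nu\in\Lambda}t_\nu\eta_\nu\Bigr\|^2-\Bigl\|\sum_{\nu\in\Lambda}t_\nu\xi_\nu\Bigr\|^2=\Gamma_{0,0}t_0^2\ge0 .
\end{equation}
Suppose that $\sum t_\nu\xi_\nu=0$. Then $t_0\xi_0=0$ by orthogonality. For $u>0$, only a vector $e_-$ can have label $0$, and its coefficient in $\xi_0$ is $1-c_\sigma\ne0$. So either $t_0=0$ or $\xi_0=\eta_0=0$, and \eqref{eq:gram} gives $\sum t_\nu\eta_\nu=0$.

Thus the rule $A\xi_\nu=\eta_\nu$ $(\nu\in\Lambda)$ defines a linear map on $V=\operatorname{span}\{\xi_\nu:\nu\in\Lambda\}$ that does not decrease norms. On $V^\perp$, let $A$ be twice an isometry onto $(AV)^\perp$. Then $\|A^{-1}\|\le1$ and $\ker M\subset V$. By \eqref{eq:gram}, the vector $v=\xi_{\nu_1}$ lies in $\ker M$, so $A^\top Av=v$.

Put $b=A\xi_{\nu_0}-\eta_{\nu_0}$ and $w(\theta)=\theta^{-\nu_0}\xi(\theta)$. Then
$$
r(w(\theta))=\sum_{\nu\le-\nu_1}\theta^{\nu-\nu_0}(A\xi_\nu-\eta_\nu).
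$$
The largest point of $\Sigma\setminus\{\nu_0\}$ is $\nu_1$. So, in the parameter $\lambda=\theta^{2\nu_1}$, the curve $w$ has the expansions \eqref{eq:guide} with $\bar x=\xi_{\nu_0}$ and $g=A^\top(A\xi_{-\nu_1}-\eta_{-\nu_1})$. Since $\langle v,g\rangle=-\Gamma_{\nu_1,-\nu_1}$, \eqref{eq:gamma} shows that $w$ is a guide with exponent $\alpha$. In particular $v\ne0$, so $\|A^{-1}\|=1$. Part (a) now follows from Theorem~\ref{thm:escape}(b).

\emph{Step 4: the slow directions in case (b).} Here $x^*=\xi_1$ is a solution. Form the operators $H_p$ and the cones $Z_j$ at $x^*$. Let $p=1+1/\beta=(1+u)/(1-u)$, so that $p=p_i$ for some $i\ge1$ and $(v,g)\in H_p$. We claim that
\begin{equation}\label{eq:line}
\dom H_p\subset\R v .
\end{equation}
Let $y=x^*+\rho\zeta+o(\rho)$ with $G(y)=O(\rho^p)$, and write $\rho=\theta^{u-1}$, so that $\rho^{p+1}=\theta^{-2}$. Applying \eqref{eq:id} to $y$ and $x^*$ gives $M\zeta=0$, so $\zeta\in V$. Applying it to $y$ and $w(j\theta)$ for $j=1,2,4$ gives $B(y,w(j\theta))=O(\theta^{-2})$. All the inner products that make up $B$ are nonnegative, so for each $\sigma\in U$,
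$$
\langle y_+,Y_\sigma(j\theta)\rangle=O(\theta^{-1}),\qquad\langle y_-,X_\sigma(j\theta)\rangle=O(\theta^{-1})\qquad(j=1,2,4).
$$
These are two $3\times3$ Vandermonde systems. Solving them shows that a basis vector $e$ with label $\nu$ satisfies $\langle y_+,e\rangle=O(\theta^{\nu-1})$ and $\langle y_-,e\rangle=O(\theta^{-\nu-1})$. If $|\nu|<u$, both are $o(\rho)$, and $\langle x^*,e\rangle=0$. Hence $\zeta\perp W_\nu$ for $0\le\nu<u$. Since $V\subset\R v\oplus\bigoplus_{0\le\nu<u}W_\nu$ and $v\in W_u$, \eqref{eq:line} follows.

\emph{Step 5: the trajectory in case (b).} Let $x^*+\zeta$ be a solution. Since $\Sol$ is convex, $\zeta\in\dom H_p$, so $\zeta=\tau\xi_u$ for some $\tau\in\R$. The equation then reads $|\xi_1+\tau\xi_u|=\eta_1+\tau\eta_u$. So the block of $(x^*+\zeta)_+$ assigned to $\sigma=u$ equals $e_++\sqrt2\,\tau e_0$. This lies in the cone only for $\tau=0$. Thus $x^*$ is the unique solution, and all trajectories converge to it.

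By Lemma~\ref{lem:gap} and \eqref{eq:line}, $v\in Z_{i-1}\subset\R v$. On the other hand $v\notin Z_i$, since the pairs $(2v,0)$ and $(v,g)$ would violate monotonicity. Start at $x^*+\rho v$ with small $\rho>0$. By Lemma~\ref{lem:capture}(b) for $Z_{i-1}$, the vector $x(t)-x^*$ is never orthogonal to $v$, and its direction approaches $\R v$. So its direction tends to $v/\|v\|$. The index selected in the proof of Theorem~\ref{thm:conv} is therefore $i$, and $\|x(t)-x^*\|\asymp t^{-\beta}$.
\end{proof}

\begin{cor}\label{cor}
Let $m\ge1$, and let $A$ and $b$ range over all data with $\|A^{-1}\|\le1$.
\begin{itemize}
\item[(a)] The convergence exponents have minimum $1/(2^{m+1}-2)$ and maximum $1$. In particular, a trajectory with error $o(1/t)$ converges exponentially.
\item[(b)] The escape exponents other than $1$ are symmetric about $1/2$. The smallest is $2^{-m-1}$, and the two nearest to $1/2$, apart from $1/2$ itself, are $(1\pm3^{-m})/2$.
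\item[(c)] Every rational in $(0,1]$ is both a convergence exponent and an escape exponent once $m$ is large enough.
\end{itemize}
\end{cor}
\begin{proof}
The bounds follow from Lemma~\ref{lem:arith}. They are attained by $\Sigma^\circ=\{1-2^{-j}:1\le j\le m\}$ and $\Sigma^\circ=\{3^{-j}:1\le j\le m\}$. For (c), use $\Sigma^\circ=\{1/q,2/q,\dots,k/q\}$ with integers $q/3\le k<q$.
\end{proof}

\begin{rem}
In a simple SOC representation of a geometric mean, each cone supplies one midpoint relation, and $m$ cones reach denominators at most $2^m$ \cite[Theorem~11]{wang}. In \eqref{eq:ave}, a factor carries both $x_+$ and $x_-$, and so it supplies the relations at both $\sigma$ and $-\sigma$. This permits relations such as $2\sigma=\sigma^++(-\sigma)$, which produce the base $3$ in Corollary~\ref{cor}(b).
\end{rem}

\section{Examples}\label{sec:ex}

The following examples are exact and involve no numerical integration.

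\begin{exam}[$m=0$]
On a polyhedral cone, every trajectory converges exponentially or escapes linearly. This covers the componentwise equations and Examples 4.2--4.4 of \cite{source}.
\end{exam}

\begin{exam}[$m=1$]
A set of order one has $\Sigma^\circ=\{\sigma\}$ with $2\sigma-1\in\{0,-\sigma\}$, so $\sigma=1/2$ or $\sigma=1/3$. Hence
$$
\E_1=\left\{\tfrac14,\tfrac13,\tfrac12,\tfrac23,\tfrac34,1\right\},\qquad\C_1=\left\{\tfrac12,1\right\}.
$$
We give data on $\K^3$, written in the basis \eqref{eq:basis}. For $a,c>0$, the vectors $X=a(1,\vartheta,\vartheta^2/2)$ and $Y=c(\vartheta^2/2,-\vartheta,1)$ are orthogonal elements of the cone, so
$$
r(X-Y)=(A-I)X-(A+I)Y-b .
$$
Substitution shows that $X-Y$ is a guide with exponent $\alpha$ in each row below. By Theorem~\ref{thm:escape}(b), $\alpha$ is the escape exponent.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ccccccc}
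\toprule
$\alpha$&$A$&$b$&$a$&$\vartheta$&$c$&$\lambda^{1-\alpha}G(X-Y)$\\
\midrule
$1/4$&$\diag(1,-1,2)$&$(0,-2,0)$&$\lambda^{1/4}$&$\lambda^{-1/4}$&$\lambda^{-1/4}/6$&$(-1/6,0,0)$\\
$1/3$&$\diag(1,-1,1)$&$(0,-2,-2)$&$\lambda^{1/3}$&$\lambda^{-1/3}$&$1$&$(-1,0,0)$\\
$1/2$&$\diag(1,1,-1)$&$(0,2,0)$&$\lambda^{1/2}$&$\lambda^{-1/2}$&$\lambda^{1/2}$&$(-1,0,1)$\\
$2/3$&$\diag(1,1,-1)$&$(0,2,-1)$&$\lambda^{2/3}$&$\lambda^{-1/3}$&$\lambda^{1/3}$&$(-1,0,0)$\\
$3/4$&$\diag(1,1,2)$&$(0,2,0)$&$6\lambda^{3/4}$&$\lambda^{-1/4}$&$\lambda^{1/4}$&$(-1,0,0)$\\
\bottomrule
\end{tabular}
\end{center}
In all five cases $\inf\|r\|=0$, although there is no solution.

For convergence, the construction in Theorem~\ref{thm:real} with $(u,c_u)=(1/2,1/3)$ and $(u,c_u)=(1/3,\sqrt2)$ gives, respectively,
$$
A=\diag(2,1,2)\qquad\text{and}\qquad A=\frac12\begin{bmatrix}4&0&0\\0&3&1\\0&-1&-3\end{bmatrix},
$$
both with $b=x^*=(1,0,0)$. Let $\rho>0$ be small. For the first matrix, the trajectory from $(1,\rho,0)$ has error of exact order $t^{-1/2}$. For the second, the trajectory from $(1,\rho,-\rho)$ has error of exact order $t^{-1}$.
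\end{exam}

\begin{exam}[$m=2$]
For $\Sigma^\circ=\{\sigma<\tau\}$, the conditions are $2\tau-1\in\{\sigma,0,-\sigma,-\tau\}$ and $2\sigma\in\{1,1-\sigma,1-\tau,\tau,\tau-\sigma\}$. The solutions $(\sigma,\tau)$ are
$$
(\tfrac12,\tfrac34),\ (\tfrac13,\tfrac23),\ (\tfrac15,\tfrac35),\ (\tfrac13,\tfrac12),\ (\tfrac14,\tfrac12),\ (\tfrac16,\tfrac12),\ (\tfrac17,\tfrac37),\ (\tfrac15,\tfrac25),\ (\tfrac16,\tfrac13),\ (\tfrac19,\tfrac13).
$$
Thus $\C_2=\{\frac16,\frac14,\frac13,\frac12,\frac23,\frac34,1\}$. The set $\E_2$ has $26$ elements: $1$, $\frac12$, the numbers
$$
\tfrac18,\ \tfrac16,\ \tfrac15,\ \tfrac14,\ \tfrac27,\ \tfrac3{10},\ \tfrac13,\ \tfrac38,\ \tfrac25,\ \tfrac5{12},\ \tfrac37,\ \tfrac49,
$$
and their reflections about $\frac12$. For instance, two nonpolyhedral cones of any dimensions allow escape like $t^{1/8}$ and like $t^{1/6}$, but never like $t^{1/7}$.
\end{exam}

\section{Brief conclusion}\label{sec:end}

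For every product of second-order cones, we have found all power rates of convergence and escape of \eqref{eq:flow} under the hypothesis $\|A^{-1}\|\le1$ of \cite{source}. Identity \eqref{eq:id} turns each nonpolyhedral factor into a midpoint relation between exponents, and every exponent allowed by these relations is realized. The results concern the state $x(t)$. We have not determined the exact decay of the residual along trajectories, or the corresponding lists for semidefinite cones.

\end{document}
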